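# A Short Proof of Universal Distribution Generation through Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Perekrestenko, Müller, and Bölcskei that deep ReLU networks turn one uniform random variable into an approximation of any Lipschitz density on the unit square. The network has two parts. One hidden layer selects a histogram cell, and a single sawtooth function, shared by all cells, spreads the mass inside it. At the original depth $s+5$, the argument improves the connectivity from $88(n^2+ns)$ to $12n^2+20s+60$ and the histogram error from order $1/n$ to order $1/n^2$. The same construction works in every dimension.

## 1. Introduction

A generative network produces samples from a complicated distribution by transforming simple noise, which often has lower dimension than the output. It is natural to ask how large the network must be in the extreme case where the noise is a single uniform random variable.

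Bailey and Telgarsky (2018) answered this question for uniform targets, using the fact that the graph of a sawtooth function nearly fills the square. Perekrestenko, Müller, and Bölcskei (2020, Theorem 2.2) treated all $L$-Lipschitz densities on $[0,1]^2$. Their theorem states that depth $s+5$ and connectivity $88(n^2+ns)$ suffice for Wasserstein error

$$
\frac{L\sqrt2}{2n}+\frac{2\sqrt2}{n2^s}. \tag{1}
$$

Their proof factors a histogram approximation into a marginal and $n$ conditional distributions. It composes each conditional quantile function with its own localized sawtooth, verifies the resulting masses on a finer grid, and assembles the network using lemmas on composition, summation, padding, and parallelization. Perekrestenko, Eberhard, and Bölcskei (2021) carry this factorization to higher dimensions. Mukherjee, Tchamkerten, and Yousefi (2021) keep the same transport map and realize it with fewer neurons.

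A shorter route to universality is due to Yang, Li, and Wang (2022). They approximate the target by finitely many atoms, and let a piecewise linear path rest at each atom and move quickly between them. Huang et al. (2026) use atomic approximations in recurrent networks. These results cover more general targets, but their errors decay only polynomially in the network size, so they do not give (1). For $L=0$ and $n=1$, the theorem requires error $O(2^{-s})$ from $O(s)$ weights, and an atomic approximation this accurate needs at least of order $4^s$ atoms.

The purpose of this paper is to prove the full theorem without the factorization. A histogram sample has the form $(C+V)/n$, where $C$ is a random cell index and $V$ is an independent uniform point of the unit square. Since the law of $V$ is the same for every cell, one sawtooth $g_r$ can serve them all. Our first hidden layer produces $C$ together with a spare uniform variable $T$, and the remaining layers return

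$$
\frac1n\Big(C+\big(T,g_r(T)\big)\Big).
$$

The ingredients have earlier sources. Selecting a mixture component and reusing the leftover randomness is a classical sampling technique (Devroye, 1986). Lemma 3.1 adapts the path of Yang et al. (2022), with segments in place of atoms, and Lemma 4.1 is the space-filling observation of Bailey and Telgarsky (2018). The passage through histograms follows Perekrestenko et al. (2020). The second-order accuracy of cell averages in Wasserstein distance is familiar in numerical analysis; see Fjordholm and Solem (2016) for dimension one. Our contribution is to combine these ingredients so that all cells share one sawtooth. We prove each of them below, and take only the triangle inequality for Wasserstein distance from the literature.

### 1.1. Notation and Definitions

We write $U$ for the uniform distribution on $[0,1]$, $f\#\mu$ for the pushforward of $\mu$ under $f$, and $|\cdot|$ for the Euclidean norm. The function $\rho(x)=\max(x,0)$ acts on vectors coordinatewise.

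**Definition 1.1.** A *ReLU network* of *depth* $\mathcal L(\Phi)=D\ge2$ is a composition $\Phi=A_D\circ\rho\circ A_{D-1}\circ\dots\circ\rho\circ A_1$ with affine maps $A_\ell$. Its *connectivity* $\mathcal M(\Phi)$ counts the nonzero entries of their matrices and bias vectors. The networks from $\mathbb R$ to $\mathbb R^d$ form the set $\mathcal N_{1,d}$.

**Definition 1.2.** The *Wasserstein distance* $W(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. A density or random vector appearing as an argument of $W$ stands for its distribution.

The triangle inequality states that $W(\mu,\nu)\le W(\mu,\lambda)+W(\lambda,\nu)$ (Clément and Desch, 2008).

**Definition 1.3.** The *cells* of resolution $n$ are the cubes $(c+[0,1]^d)/n$ with $c\in\{0,\dots,n-1\}^d$. A *histogram distribution* of resolution $n$ is a distribution on $[0,1]^d$ whose density is constant on the interior of each cell. Equivalently, it is the law of $(C+V)/n$, where $C$ takes values in $\{0,\dots,n-1\}^d$ and $V$ is uniform on $[0,1]^d$ and independent of $C$. Cells of mass zero are allowed.

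## 2. Universal approximation

We first replace the target by a histogram. Mass only has to move within each cell.

**Theorem 2.1.** *Let $p$ be an $L$-Lipschitz probability density on $[0,1]^d$, and let $\tilde p$ be obtained by averaging $p$ over each cell of resolution $n$. Then*

$$
W(p,\tilde p)\le \frac{dL}{12n^2}.
$$

*Proof.* In a cell $Q$, move mass $n^d\rho(p(x)-p(y))\,dx\,dy$ from $x\in Q$ to $y\in Q$, and leave the rest in place. This is feasible, because $Q$ has volume $n^{-d}$ and $\rho(p(x)-p(y))\le p(x)$. Since $\rho(a)-\rho(-a)=a$, the new density at $x$ is

$$
p(x)-n^d\int_Q\big(p(x)-p(y)\big)\,dy=\tilde p(x).
$$

By symmetry in $x$ and $y$, the cost is

$$
\frac{n^d}{2}\iint_{Q\times Q}|x-y|\,|p(x)-p(y)|\,dx\,dy
\le\frac{Ln^d}{2}\iint_{Q\times Q}|x-y|^2\,dx\,dy
=\frac1{n^d}\cdot\frac{dL}{12n^2},
$$

where we used $\int_0^1\!\int_0^1(a-b)^2\,da\,db=1/6$ in each coordinate. Now sum over the $n^d$ cells. $\square$

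We can now state the main theorem. The rightmost bounds are those of Perekrestenko et al. (2020, Theorem 2.2). The network comes from Theorem 4.2 below.

**Theorem 2.2.** *Let $p$ be an $L$-Lipschitz probability density on $[0,1]^2$. For all integers $n\ge1$ and $s\ge0$, there is a $\Phi\in\mathcal N_{1,2}$ with*

$$
\mathcal L(\Phi)=s+5,\qquad \mathcal M(\Phi)\le12n^2+20s+60\le88(n^2+ns),
$$

*and*

$$
W(\Phi\#U,p)\le\frac{L}{6n^2}+\frac{1}{4n2^s}\le\frac{L\sqrt2}{2n}+\frac{2\sqrt2}{n2^s}.
$$

*Proof.* Theorem 2.1 gives $W(\tilde p,p)\le L/(6n^2)$. Theorem 4.2, applied to $\tilde p$ with $r=s+3$, gives a network of the stated depth and connectivity with $W(\Phi\#U,\tilde p)\le1/(4n2^s)$. Apply the triangle inequality. $\square$

The original proof ends with the first term $L/n$, which is larger than the one stated in (1). Theorem 2.2 establishes the bound as stated.

## 3. ReLU networks and cell selection

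One hidden layer can produce a cell index together with an independent uniform variable, apart from an arbitrarily small exceptional mass.

**Lemma 3.1.** *Let $C$ take values in $\{0,\dots,n-1\}^d$, let $T\sim U$ be independent of $C$, and let $0<\varepsilon<1$. Put $B=[0,n-1]^d\times[0,1]$. There is a map $F:[0,1]\to B$ such that $F(u)$ is an affine function of at most $2n^d$ neurons $\rho(u-b_j)$ and*

$$
F\#U=(1-\varepsilon)\operatorname{law}(C,T)+\varepsilon\sigma \tag{2}
$$

*for some probability distribution $\sigma$ on $B$.*

*Proof.* List the values that $C$ takes with positive probability as $c_1,\dots,c_N$, in any order, and let $m_1,\dots,m_N$ be their probabilities. Let $F$ traverse the closed polygon

$$
(c_1,0)\to(c_1,1)\to(c_2,0)\to(c_2,1)\to\dots\to(c_N,1)\to(c_1,0)
$$

at constant speed on each edge. Spend time $(1-\varepsilon)m_k$ on the edge $(c_k,0)\to(c_k,1)$, and time $\varepsilon/N$ on each of the other $N$ edges. The path stays in the convex set $B$, and the two kinds of edges give the two terms of (2).

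If the $j$th edge starts at time $b_j$ and has velocity $v_j$, then, with $v_0=0$,

$$
F(u)=F(0)+\sum_{j=1}^{2N}(v_j-v_{j-1})\,\rho(u-b_j). \qquad\square
$$

## 4. Generating two-dimensional distributions with one sawtooth

Define the tent map $g:[0,1]\to[0,1]$ by

$$
g(t)=2\rho(t)-4\rho\big(t-\tfrac12\big). \tag{3}
$$

The sawtooth $g_r$ is its $r$th iterate, with $g_0(t)=t$. The map $g$ sends each half of $[0,1]$ affinely onto $[0,1]$. By induction, $g_r$ sends each dyadic interval of length $2^{-r}$ affinely onto $[0,1]$.

**Lemma 4.1.** *Let $T\sim U$, and let $J$ be the dyadic interval of length $2^{-r}$ containing $T$. Then $g_r(T)$ is uniform and independent of $J$. Moreover, for $V$ uniform on $[0,1]^2$,*

$$
W\big((T,g_r(T)),V\big)\le2^{-r}.
$$

*Proof.* Given $J$, the variable $T$ is uniform on $J$, so $g_r(T)$ is uniform on $[0,1]$. This proves the first claim. Now draw a fresh uniform point $T'$ from $J$. Then $(T',g_r(T))$ is uniform on the square, and $|T-T'|\le2^{-r}$. $\square$

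Combining the two lemmas gives the generator.

**Theorem 4.2.** *For every histogram distribution $q$ of resolution $n$ on $[0,1]^2$ and every integer $r\ge1$, there is a $\Phi\in\mathcal N_{1,2}$ with*

$$
\mathcal L(\Phi)=r+2,\qquad\mathcal M(\Phi)\le12n^2+20r,\qquad W(\Phi\#U,q)\le\frac{2}{n2^r}.
$$

*Proof.* Write $q$ as the law of $(C+V)/n$, and take $F$ from Lemma 3.1 with $\varepsilon=1/(\sqrt2\,n2^r)$. On $[0,1]$, set

$$
\Phi=G\circ F,\qquad G(x,y,t)=\frac1n\big(x+t,\;y+g_r(t)\big).
$$

*Error.* By (2), the distribution $\Phi\#U$ and the law of $G(C,T)$ have a common part of mass $1-\varepsilon$. Since $G$ maps $B$ into the unit square, the remaining mass can be moved at cost at most $\sqrt2\,\varepsilon=1/(n2^r)$. Next, $G(C,T)=\big(C+(T,g_r(T))\big)/n$. The coupling of Lemma 4.1, taken independently of $C$, therefore gives $W(G(C,T),q)\le1/(n2^r)$. Adding the two errors gives the claimed bound.

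*Size.* The first hidden layer consists of the at most $2n^2$ neurons of Lemma 3.1, so $(x,y,t)=F(u)$ is an affine function of it. The next $r$ hidden layers have four neurons each:

$$
\rho\big(x+t,\;\;y,\;\;g_i(t),\;\;g_i(t)-\tfrac12\big),\qquad i=0,\dots,r-1.
$$

The first two entries are nonnegative, so they pass through $\rho$ unchanged. By (3), $g_{i+1}(t)$ is a linear combination of the last two neurons. Hence each hidden layer is $\rho$ of an affine function of its predecessor, and $\Phi(u)$ is a linear function of the last one. There are $r+1$ hidden layers, so the depth is $r+2$. Counting all weights and biases, whether zero or not, gives

$$
\mathcal M(\Phi)\le 4n^2+4(2n^2+1)+20(r-1)+10\le12n^2+20r. \qquad\square
$$

This completes the proof of Theorem 2.2.

## 5. Higher dimensions

In dimension $d$, we replace $(t,g_r(t))$ by the curve of Bailey and Telgarsky (2018),

$$
\gamma(t)=\big(t,\,g_r(t),\,g_{2r}(t),\,\dots,\,g_{(d-1)r}(t)\big).
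$$

The rest of the construction is unchanged. The details are in Section 7.

**Theorem 5.1.** *Let $d\ge2$ and $n,r\ge1$ be integers. For every histogram distribution $q$ of resolution $n$ on $[0,1]^d$, there is a $\Phi\in\mathcal N_{1,d}$ of depth $(d-1)r+2$ with*

$$
\mathcal M(\Phi)\le(3d+10)n^d+(d+7)(d-1)r,\qquad W(\Phi\#U,q)\le\frac{2\sqrt d}{n2^r}.
$$

Both $3d+10$ and $(d+7)(d-1)$ are at most $4\cdot2^d$. Taking $r=s+3$ therefore gives depth $(d-1)(s+3)+2$, error below $\sqrt d/(n2^s)$, and connectivity at most $16\cdot2^d(n^d+s)$. This proves the higher-dimensional extension outlined by Perekrestenko et al. (2020, Theorem 5.1), which allows connectivity $22\cdot2^d(n^d+n^{d-1}s)$ and rests there on a second, different transport map. For an $L$-Lipschitz target, Theorem 2.1 adds $dL/(12n^2)$ to the error.

## 6. Conclusion

Choosing a cell and filling it are separate tasks. The target enters only through the first two affine maps of the network, and the deep part is the same for all targets. This separation shortens the proof and replaces the term $ns$ in the connectivity by $s$.

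There is one tradeoff. The fast edges in Lemma 3.1 need weights that grow like $2^s$ for a fixed histogram, whereas the weight magnitudes in the original construction do not depend on $s$. The theorem places no restriction on these magnitudes, but our argument does not address versions with bounded or quantized weights.

## 7. Omitted proofs

### 7.1. Proof of Theorem 5.1

Write $q$ as the law of $(C+V)/n$, and take $F$ from Lemma 3.1 with $\varepsilon=1/(n2^r)$. Set $\Phi=G\circ F$, where $G(x,t)=(x+\gamma(t))/n$ maps $B$ into $[0,1]^d$.

*Error.* Let $T_j=g_{jr}(T)$, and let $J_j$ be the dyadic interval of length $2^{-r}$ containing $T_j$. The pair $(J_j,T_{j+1})$ is a function of $T_j$. By Lemma 4.1, its components are independent and uniform whenever $T_j$ is uniform. By induction, $J_0,\dots,J_{d-2},T_{d-1}$ are independent and uniform.

For each $j\le d-2$, replace $T_j$ by a fresh uniform point of $J_j$. This turns $\gamma(T)$ into a uniform point of the cube and moves it by at most $\sqrt d\,2^{-r}$. Thus $W(G(C,T),q)\le\sqrt d/(n2^r)$. The exceptional mass in (2) costs at most $\sqrt d\,\varepsilon$, which is the same amount.

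*Size.* Put $R=(d-1)r$, write $(x,t)=F(u)$, and let $e_1,\dots,e_d$ be the standard basis. For $0\le i\le R$, define

$$
x^{(i)}=x+\sum_{0\le j\le i/r}g_{jr}(t)\,e_{j+1}.
$$

These vectors have nonnegative entries. After the hidden layer of Lemma 3.1, use the hidden layers

$$
\rho\big(x^{(i)},\;g_i(t),\;g_i(t)-\tfrac12\big),\qquad i=0,\dots,R-1,
$$

and output $x^{(R)}/n=\Phi(u)$. The depth is $R+2$.

The first two affine maps have at most $4n^d+(d+2)(2n^d+1)\le(3d+10)n^d$ entries. Each of the remaining $R$ maps has at most $d+7$ nonzero entries: $d$ to carry $x^{(i)}$ forward, five to form $g_{i+1}(t)$ and $g_{i+1}(t)-\frac12$ by (3), and two to add $g_{i+1}(t)$ to a coordinate when $r$ divides $i+1$. $\square$

## References

Bailey, B. and Telgarsky, M. Size-noise tradeoffs in generative networks. *Advances in Neural Information Processing Systems* 31, 6489–6499, 2018. arXiv:1810.11158.

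Clément, P. and Desch, W. An elementary proof of the triangle inequality for the Wasserstein metric. *Proceedings of the American Mathematical Society* 136, 2008.

Devroye, L. *Non-Uniform Random Variate Generation*. Springer, New York, 1986.

Fjordholm, U. S. and Solem, S. Second-order convergence of monotone schemes for conservation laws. arXiv:1602.00459, 2016.

Huang, L., Pang, L., Wang, T., and Lin, J. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

Mukherjee, M., Tchamkerten, A., and Yousefi, M. Approximating probability distributions by ReLU networks. arXiv:2101.09973, 2021.

Perekrestenko, D., Eberhard, L., and Bölcskei, H. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications* 2(5), 64, 2021. arXiv:2107.12466.

Perekrestenko, D., Müller, S., and Bölcskei, H. Constructive universal high-dimensional distribution generation through deep ReLU networks. *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 7610–7619, 2020. arXiv:2006.16664.

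Yang, Y., Li, Z., and Wang, Y. On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145, 2022. arXiv:2101.12353.
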